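# Multiagent Knapsack under the Best Rule Is Pseudo-Polynomial on Single-Peaked Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiagent knapsack under the best rule, we buy a bundle of items within a budget, and each voter receives the sum of her $\lambda$ highest utilities in the bundle. Gupta, Jain, and Seetharaman asked for the complexity of this problem on single-peaked profiles when $\lambda\ge2$. We solve it in deterministic polynomial time when the utilities and the budget are unary, even if $\lambda$ is part of the input and the profile is only single-peaked on a circle. The algorithm rests on a determinant whose leading terms cannot cancel. It yields an FPTAS for a unary budget, and a fully polynomial scheme for arbitrary numbers that may exceed the budget by a factor of $1+\epsilon$. For unary data, a randomized algorithm also covers voter-interval profiles and generalizations of them, given their representation. Two neighbouring problems are strongly NP-hard when $\lambda$ is part of the input: the same rule on single-crossing profiles, and the rule with its last two positive weights halved on single-peaked profiles.

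## 1 Introduction

Participatory budgeting differs from committee selection in that the alternatives have prices. For committees, single-peaked preferences make a large family of voting rules tractable. Much less is known about which of these rules remain tractable with prices. We study this question for the *best* rule, under which each voter uses her $\lambda$ favourite funded projects.

> **Best-Utilitarian Knapsack (Best-UK)**
>
> **Input:** A set $\mathscr P$ of $m$ items with costs $\mathtt c:\mathscr P\to\mathbb N$, a set $\mathscr V$ of $n$ voters with utilities $\mathtt{util}_v:\mathscr P\to\mathbb N$, a budget $\mathtt b$, a target $\mathtt{u_{tgt}}$, and an integer $\lambda\ge1$.
>
> **Question:** Is there a bundle $Z\subseteq\mathscr P$ of cost at most $\mathtt b$ with $\mathtt{sat}(Z)\ge\mathtt{u_{tgt}}$?

Here $\mathtt{sat}(Z)$ adds up, over all voters, the voter's $\lambda$ highest utilities in $Z$, or all of them if $|Z|<\lambda$. We write OPT for the largest satisfaction within the budget.

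**Background.** The case $\lambda=1$ is Diverse Knapsack. Fluschnik et al. [10] solved it on single-peaked and single-crossing profiles with unary utilities. Gupta, Jain, and Seetharaman [12] derived an FPTAS for that case and introduced Best-UK. They left open its complexity on single-peaked profiles for $\lambda\ge2$, along with that of the median rule. They also noted that Best-UK with one voter contains Knapsack. A one-voter profile is single-peaked, so an exact polynomial-time algorithm needs some restriction on the numbers unless P = NP.

**Ordered weights.** An ordered weighted average (OWA) rule [19] multiplies a voter's $j$-th highest utility by a weight $\alpha_j$. We call the resulting problem OWA-UK. The best rule has weights $(1,\dots,1,0,\dots)$.

With unit costs, all non-increasing weight vectors are tractable on profiles that are single-peaked on a line or a circle [17, 18]. For approval ballots, this was recently extended to voter-interval profiles [2, 15] and linearly consistent profiles [2]. These results rely on the integrality of linear programs, which a budget constraint destroys. Dynamic programming along the axis can handle a budget, but the natural program remembers $\lambda$ items and takes $m^{\Theta(\lambda)}$ time.

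**Our contributions.** Our main result (Theorem 3) solves Best-UK on single-peaked profiles in deterministic time polynomial in $n$, $m$, the budget, and the largest utility. The exponent does not depend on $\lambda$. To our knowledge, no such algorithm was known even for $0/1$ utilities and two different costs.

The algorithm has two ingredients. First, apart from an additive constant, the satisfaction of a bundle with at least $\lambda$ items is the weight of its best permutation that winds $\lambda$ times around the axis, closed into a circle. Second, after a small perturbation, this permutation is unique and has a predictable sign. One determinant therefore evaluates all these bundles at once.

The method handles every non-increasing weight vector with two distinct unary values (Corollary 1). Three values already make the problem strongly NP-hard (Theorem 1), although the same rules are easy with unit costs. We also separate single-peaked from single-crossing profiles (Theorem 2), which are both easy for $\lambda=1$ and unary utilities. Table 1 lists the results.

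| Restriction | Result | Ref. |
|---|---|---|
| SP, weights $(2,\dots,2,1,1,0,\dots)$ | strongly NP-hard | Thm. 1 |
| SC, unit costs | strongly NP-hard | Thm. 2 |
| SP or SPC | deterministic $\mathrm{poly}(n,m,\bar u,\mathtt b)$ | Thm. 3 |
| SPC, two non-increasing unary weight values | $\mathrm{poly}(n,m,\bar u,\mathtt b,\alpha_1)$ | Cor. 1 |
| SPC apart from $d$ given voters | $(\lambda+1)^{O(d)}\mathrm{poly}(n,m,\bar u,\mathtt b)$ | Cor. 1 |
| SPC, unary budget | FPTAS | Thm. 4 |
| SPC, arbitrary numbers | $(1-\epsilon)\mathrm{OPT}$ at cost $(1+\epsilon)\mathtt b$, fully polynomial | Thm. 4 |
| TA, axes given | randomized $\mathrm{poly}(n,m,\bar u,\mathtt b)$ | Thm. 5 |

**Table 1.** The rule is the best rule unless weights are specified, and $\lambda$ is always part of the input. The abbreviations and $\bar u$ are defined below.

We do not settle the case of unbounded $\lambda$, unary utilities, and binary costs when the budget may not be exceeded. We do not treat the median rule.

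**Preliminaries.** We write $[i]=\{1,\dots,i\}$, $\mathtt{util}_{\mathscr V}(p)=\sum_v\mathtt{util}_v(p)$, and $\bar u=\sum_v\max_p\mathtt{util}_v(p)$. Costs and utilities may be zero. We assume that $\lambda\le m$ and that every item costs at most $\mathtt b$. The coefficient of $z^j$ in a polynomial $F$ is $[z^j]F$. Statements marked (†) are proved in the Appendix.

A *level set* is a set $\{p:\mathtt{util}_v(p)\ge\theta\}$, for a voter $v$ and an integer $\theta\ge1$. Let $\mathcal H$ be the multiset of the $\bar u$ nonempty level sets. A level set $H$ of $v$ contains exactly $\min(\lambda,|H\cap Z|)$ of the items that $v$ uses in $Z$. As in [17], this gives

$$\mathtt{sat}(Z)=\sum_{H\in\mathcal H}\min(\lambda,|H\cap Z|)\le\lambda\bar u.\tag{1}$$

**Preference profiles.** A profile is

- *single-peaked* (SP) if the items can be placed on a line so that every level set is an interval;
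- *single-peaked on a circle* (SPC) if they can be placed on a circle so that every level set is an arc;
- *single-crossing* (SC) if the voters can be ordered so that, for all items $p,p'$, the voters with $\mathtt{util}_v(p)\ge\mathtt{util}_v(p')$ are consecutive;
- *two-axis* (TA) if there are linear orders $\prec_1,\prec_2$ on the items such that every level set is the intersection of a suffix of $\prec_1$ and a prefix of $\prec_2$.

Every SP profile is both SPC and TA. A circular axis can be found in polynomial time [18].

## 2 Hardness of Best-UK and a Nearby Rule

We first show that changing two weights of the best rule makes the problem hard. The reduction adapts the classical one for knapsack with precedence constraints [14].

**Theorem 1.** *OWA-UK with weights $(2,\dots,2,1,1,0,\dots)$, where the number $\lambda$ of twos is part of the input, is NP-hard on SP profiles. This holds for $0/1$ utilities and two different costs, written in unary.*

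*Proof.* We reduce from Clique. Let $G$ have vertex set $[N]$ and edges numbered $1,\dots,M$, and let $\kappa\in\{2,\dots,N\}$ be the clique size. Put $\lambda=2N$ and $T=N(M+N+2)$.

The axis consists of $T$ consecutive *cells* of items. For $e\in[M]$ and $i\in[N]$, let $C(e,i)$ be cell number $eN+i(N+1)$. These cells are distinct, because the number modulo $N$ determines $i$. None of them is among the first $N$ or last $N$ cells. Cell $C(e,i)$ has three items if $i$ is an endpoint of $e$, and four otherwise. All other cells have two items.

The first item of each $C(M,i)$ costs $\kappa+2$, and every other item costs $\kappa+1$. The budget is $2T(\kappa+1)+\kappa$. Thus every affordable bundle $Z$ has at most $2T$ items.

Each voter approves an interval, giving utility 1 to its items and 0 to the others. If $t$ of these items are chosen, she receives $\varphi(t)=\min(\lambda,t)+\min(\lambda+2,t)$. We use two kinds of voter groups, called *guards*. Let $I$ be an interval and $t=|I\cap Z|$.

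- A *high guard* on $I$ is one voter approving $I$. It yields at most $2\lambda+2$, with equality exactly when $t\ge\lambda+2$.
- A *low guard* on $I$ consists of two voters approving $I$ and, for each item outside $I$, one voter approving only that item. It yields $2(\varphi(t)-t)+2|Z|\le2\lambda+4T$. Equality holds exactly when $|Z|=2T$ and $\lambda\le t\le\lambda+2$.

A guard is *met* if it attains its bound. We place

1. a low guard on every union of $N$ consecutive cells;
2. a low guard on the interval from the second item of $C(e,i)$ to the first item of $C(e+1,i)$, whenever $e<M$;
3. a high guard on the interval from the last item of $C(e,i)$ to the penultimate item of $C(e,i+1)$, whenever $i<N$.

Let $\Gamma$ be the sum of their bounds, and take $6M+1$ copies of each guard. For every edge $e$ and every item of $C(e,1)$ except the last, add a *reward voter* who approves only that item. The target is

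$$(6M+1)\Gamma+2M+\kappa(\kappa-1).$$

The instance is SP and has polynomial size in unary. Appendix A.1 shows that the target is attainable exactly when $G$ has a clique of size $\kappa$. ∎

The best rule itself is hard on single-crossing profiles.

**Theorem 2 (†).** *Best-UK with $\lambda$ in the input is NP-hard on SC profiles, even with strict preferences, unit costs, and unary utilities.*

## 3 Algorithms for Structured Profiles

**A $\mathrm{poly}(n,m,\bar u,\mathtt b)$ algorithm.** We now prove the main result.

**Theorem 3.** *On SPC profiles, and hence on SP profiles, an optimal bundle for Best-UK can be found deterministically in $\mathrm{poly}(n,m,\bar u,\mathtt b)$ time, with $\lambda$ part of the input.*

We begin with some terminology. Number the items $1,\dots,m$ clockwise. There is a *gap* between each item and the next. The *jump* from $p$ to $p'$ moves clockwise, and its length is the integer $\ell(p,p')\in[m]$ congruent to $p'-p$ modulo $m$. In particular, the jump from $p$ to itself makes a full turn. A jump crosses each gap at most once. Its *gain* is

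$$g(p,p')=\sum_{v\in\mathscr V}\Big(\mathtt{util}_v(p)-\min_{a}\mathtt{util}_v(a)\Big),$$

where $a$ ranges over the items that the jump visits, including both ends.

A permutation $\pi$ of a bundle $Z$ defines the jumps from $p$ to $\pi(p)$, for $p\in Z$. At every item, as many jumps start as end. Hence all gaps are crossed by the same number $w(\pi)$ of jumps, which we call the *winding number*. Counting at the gap between $m$ and $1$, and then at all gaps, gives

$$w(\pi)=|\{p\in Z:\pi(p)\le p\}|=\frac1m\sum_{p\in Z}\ell(p,\pi(p)).\tag{2}$$

Put

$$g(\pi)=\sum_{p\in Z}g(p,\pi(p)),\qquad Q(\pi)=\sum_{p\in Z}\ell(p,\pi(p))^2,\qquad u_0=\sum_v\min_{p\in\mathscr P}\mathtt{util}_v(p).$$

For $Z=\{s_1<\dots<s_k\}$ with $k\ge\lambda$, the *rotation* $\rho_Z$ sends $s_i$ to $s_{i+\lambda}$, with indices modulo $k$. Under $\rho_Z$, a gap is crossed exactly by the jumps from the $\lambda$ members of $Z$ that most closely precede it. Thus $w(\rho_Z)=\lambda$.

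**Lemma 1.** *Let $|Z|\ge\lambda$. Every permutation $\pi$ of $Z$ with $w(\pi)=\lambda$ satisfies*

$$g(\pi)\le g(\rho_Z)=\mathtt{sat}(Z)-\lambda u_0.$$

*Proof.* Exactly $u_0$ members of $\mathcal H$ equal $\mathscr P$, and they contribute $\lambda u_0$ to (1). Every other $H\in\mathcal H$ is a proper arc. Its *exit* is the gap after its clockwise last item.

The gain of a jump counts the level sets that contain its start but miss some visited item. These are the proper arcs that contain its start and whose exit it crosses. Therefore

$$g(\pi)=\sum_{H\in\mathcal H,\ H\ne\mathscr P}\big|\{p\in H\cap Z:\text{the jump from }p\text{ crosses the exit of }H\}\big|.$$

Only $\lambda$ jumps cross the exit of $H$, so its summand is at most $\min(\lambda,|H\cap Z|)$. The set $H\cap Z$ consists of the $|H\cap Z|$ members of $Z$ that most closely precede the exit. Hence $\rho_Z$ attains this bound for every $H$, and (1) completes the proof. ∎

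Other permutations may tie with the rotation, and their signs may differ. Squared lengths break these ties.

**Lemma 2.** *Let $|Z|\ge\lambda$. Among the permutations of $Z$ with winding number $\lambda$, the rotation is the unique minimizer of $Q$.*

*Proof.* Let $\pi$ be a minimizer. Unroll the circle by setting $\tilde Z=Z+m\mathbb Z$ and

$$\tilde\pi(p+jm)=p+jm+\ell(p,\pi(p))\qquad(p\in Z,\ j\in\mathbb Z).$$

This is a bijection of $\tilde Z$. If it is not increasing, there are $a,a'\in\tilde Z$ with

$$a<a'<\tilde\pi(a')<\tilde\pi(a)\le a+m.$$

Then $a$ and $a'$ represent different items. Exchange the images of these two items. The new jumps have lengths $\tilde\pi(a')-a$ and $\tilde\pi(a)-a'$. Both lie strictly between the two old lengths, and their sum is unchanged. By (2) the winding number is preserved, while $Q$ strictly decreases. This is a contradiction.

So $\tilde\pi$ is an increasing bijection of $\tilde Z$, and it moves every element forward by the same number of places. This number is $w(\pi)=\lambda$. Hence $\pi=\rho_Z$. ∎

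We now define the polynomial. It has a variable $x_p$ for each item, a variable $z$ for the winding number, and a variable $q$ for the satisfaction. Let $A$ be the $m\times m$ matrix with

$$A_{pp'}=(-1)^\lambda\,x_p\,z^{\mathbb I[p'\le p]}\,q^{\,m^3g(p,p')+m^2-\ell(p,p')^2},$$

where $\mathbb I$ is the indicator function. Set

$$\Phi=(-1)^\lambda q^{m^3\lambda u_0}\,[z^\lambda]\det(I+A)\;+\;\sum_{j=0}^{\lambda-1}[z^j]\prod_{p\in\mathscr P}\Big(1+z\,x_p\,q^{m^3\mathtt{util}_{\mathscr V}(p)}\Big).\tag{3}$$

**Lemma 3.** *We have $\Phi=\sum_{Z\subseteq\mathscr P}h_Z(q)\prod_{p\in Z}x_p$, where every $h_Z$ is a monic integer polynomial with $\lfloor\deg h_Z/m^3\rfloor=\mathtt{sat}(Z)$.*

*Proof.* The second term of (3) lists each bundle with fewer than $\lambda$ items. Satisfaction is additive on these bundles, so the coefficient of such a bundle $Z$ is $q^{m^3\mathtt{sat}(Z)}$.

For the first term, expand into principal minors:

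$$\det(I+A)=\sum_{Z\subseteq\mathscr P}\ \sum_{\pi\in\mathrm{Sym}(Z)}\operatorname{sgn}(\pi)\prod_{p\in Z}A_{p\pi(p)}.$$

By (2), the exponent of $z$ in a summand is $w(\pi)\le|Z|$. So only bundles with $k=|Z|\ge\lambda$ contribute to the first term. For these,

$$h_Z(q)=(-1)^{\lambda(k+1)}\sum_{\pi:\,w(\pi)=\lambda}\operatorname{sgn}(\pi)\,q^{\,m^3(\lambda u_0+g(\pi))+km^2-Q(\pi)}.$$

By Lemmas 1 and 2, the rotation has a strictly larger exponent than every other permutation in this sum. The rotation is the $\lambda$-th power of a $k$-cycle, so its sign is $(-1)^{\lambda(k-1)}$. The leading coefficient is therefore $(-1)^{2\lambda k}=1$.

The leading exponent is $m^3\mathtt{sat}(Z)+km^2-Q(\rho_Z)$. All lengths lie in $[m]$, so $0\le km^2-Q(\rho_Z)<m^3$. ∎

*Proof of Theorem 3.* Substitute $x_p=y^{\mathtt c(p)}$. The coefficient of $y^\beta$ in $\Phi$ becomes the sum of $h_Z$ over the bundles of cost exactly $\beta$. The degree of a nonempty sum of monic polynomials is the largest of their degrees. By Lemma 3,

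$$\mathrm{OPT}=\max_{\beta\le\mathtt b,\ [y^\beta]\Phi\ne0}\left\lfloor\frac{\deg_q[y^\beta]\Phi}{m^3}\right\rfloor.$$

It remains to find the nonzero coefficients. By (1), the degree of $\Phi$ in $q$ is less than $E=m^3(\lambda\bar u+1)$. In the determinant, and also in the product in (3), the absolute values of the coefficients sum to at most $(m+1)^m$. A coefficient of $\Phi$ is thus zero exactly when it is zero modulo $L=2(m+1)^m+1$. We may therefore work in the commutative ring

$$(\mathbb Z/L\mathbb Z)[y,z,q]\,/\,(y^{\mathtt b+1},\,z^{\lambda+1},\,q^E).$$

An element of this ring has $(\mathtt b+1)(\lambda+1)E$ coefficients of $O(m\log(m+1))$ bits. Berkowitz's algorithm [5] computes an $m\times m$ determinant over any commutative ring with $O(m^4)$ ring operations and no divisions. So OPT is computed in the claimed time.

To find a bundle, go through the items and permanently set $x_p=0$ whenever this leaves the optimum unchanged. The remaining items contain an optimal bundle. That bundle uses all of them, since an unused item would have been removed at its turn. ∎

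Other substitutions into $\Phi$ solve more general problems.

**Corollary 1 (†).** *The following can be done deterministically.*

1. *On SPC profiles, solve OWA-UK in $\mathrm{poly}(n,m,\bar u,\mathtt b,\alpha_1)$ time if the integer weights $\alpha_1\ge\dots\ge\alpha_m\ge0$ take at most two values.*
2. *On SPC profiles, solve Best-UK with $r$ nonnegative integer cost functions, each with a lower bound and an upper bound of at most $\mathtt b$, in $(\mathtt b+1)^{O(r)}\mathrm{poly}(n,m,\bar u)$ time.*
3. *Solve Best-UK in $(\lambda+1)^{O(d)}\mathrm{poly}(n,m,\bar u,\mathtt b)$ time, given $d$ voters whose removal leaves an SPC profile.*

Voters with a common preference order form an SP profile. Part 3 therefore applies to the distance from strong unanimity studied in [12].

**FPTAS for Best-UK.** Standard scaling, used in [12] for $\lambda=1$, now works for every $\lambda$.

**Theorem 4.** *Consider Best-UK on an SPC profile, and let $0<\epsilon<1$. In time polynomial in the input length and $1/\epsilon$, one can deterministically find a bundle with*

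1. *cost at most $\mathtt b$ and satisfaction at least $(1-\epsilon)\mathrm{OPT}$, if the budget is unary;*
2. *cost at most $(1+\epsilon)\mathtt b$ and satisfaction at least $\mathrm{OPT}$, if the utilities are unary;*
3. *cost at most $(1+\epsilon)\mathtt b$ and satisfaction at least $(1-\epsilon)\mathrm{OPT}$, if all numbers are binary.*

*Proof.* Let $u_{\max}$ be the largest utility. The problem is trivial if $u_{\max}=0$ or $\mathtt b=0$. Every item is affordable, so $\mathrm{OPT}\ge u_{\max}$.

For part 1, let $s=\epsilon u_{\max}/(n\lambda)$ and replace each utility $u$ by $\lfloor u/s\rfloor\le n\lambda/\epsilon$. Each new level set is an old one, so the profile stays SPC. The new satisfaction $\mathtt{sat}'$ obeys

$$\mathtt{sat}(Z)-\epsilon u_{\max}\le s\cdot\mathtt{sat}'(Z)\le\mathtt{sat}(Z).$$

Applying Theorem 3 to the new instance thus loses at most $\epsilon\,\mathrm{OPT}$.

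For part 2, let $t=\epsilon\mathtt b/m$. Apply Theorem 3 with costs $\lfloor\mathtt c(p)/t\rfloor$ and budget $\lfloor m/\epsilon\rfloor$. Every affordable bundle stays affordable. Every bundle within the new budget has true cost at most $t(m/\epsilon+m)=(1+\epsilon)\mathtt b$.

For part 3, apply both roundings. ∎

### 3.1 When There Are Two Axes

The TA domain contains the *risk-averse single-peaked* profiles of Avramidis, de Berg, and Schmidt-Kraepelin [1]. There, each item is a real interval, and each level set consists of the items contained in some real interval. Sorting the items by left and by right endpoints gives the two axes. As explained in [1], these profiles include the linearly consistent, voter-candidate-interval, and voter-interval approval profiles.

Write $p\to p'$ if $p\prec_1p'$ and $p\prec_2p'$. A *chain* is a sequence $C=(p_1\to\dots\to p_t)$. Its value $\mathrm{val}(C)$ is the number of members of $\mathcal H$ that it meets. Each level set meets a chain in consecutive items. Counting each level set at the first of these items gives

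$$\mathrm{val}(C)=\mathtt{util}_{\mathscr V}(p_1)+\sum_{j<t}\delta(p_j,p_{j+1}),\qquad\delta(p,p')=\sum_v\max\big(0,\mathtt{util}_v(p')-\mathtt{util}_v(p)\big).\tag{4}$$

**Lemma 4.** *In a TA profile, $\mathtt{sat}(Z)$ is the largest total value of at most $\lambda$ disjoint chains in $Z$.*

*Proof.* A level set $H$ meets at most $\min(\lambda,|H\cap Z|)$ of the chains. By (1), their total value is at most $\mathtt{sat}(Z)$.

Conversely, scan $Z$ in the order $\prec_2$. Maintain the set $W$ of the $\lambda$ scanned items that are largest under $\prec_1$, or all scanned items if there are fewer. When $p'$ enters $W$ without displacing an item, start a new chain. When it displaces $p$, we have $p\to p'$, and we append $p'$ to the chain of $p$. At all times, the members of $W$ are the last items of the chains built so far.

Let $H$ be the intersection of a suffix of $\prec_1$ and a prefix of $\prec_2$. When the scan has just finished this prefix, $W$ contains $\min(\lambda,|H\cap Z|)$ items of $H$. So $H$ meets that many chains, and (1) gives equality. ∎

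**Theorem 5.** *On TA profiles with given axes, a randomized algorithm finds an optimal bundle for Best-UK with probability at least $3/4$ in $\mathrm{poly}(n,m,\bar u,\mathtt b)$ time.*

*Proof.* Build a bipartite graph. Its left side has $\lambda$ sources and a copy of every item. Its right side has $\lambda$ sinks and another copy of every item. The edges are as follows.

| Left end | Right end | Cost | Value |
|---|---|---|---|
| a source | $p$ | $\mathtt c(p)$ | $\mathtt{util}_{\mathscr V}(p)$ |
| $p$ | $p'$, where $p\to p'$ | $\mathtt c(p')$ | $\delta(p,p')$ |
| $p$ | $p$ | 0 | 0 |
| an item or a source | a sink | 0 | 0 |

The relation $\to$ is acyclic. So a perfect matching describes at most $\lambda$ disjoint chains, with each unused item matched to itself, and every such family arises in this way. By (4), the matching has the same cost and value as the chains. By Lemma 4, OPT is the largest value of a perfect matching of cost at most $\mathtt b$.

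We now use the usual algebraic test for exact matchings [6, 16]. In the biadjacency matrix, give each edge $e$ the entry $\xi_e\,y^{\mathrm{cost}(e)}q^{\mathrm{value}(e)}$. The coefficient of $y^\beta q^\gamma$ in the determinant is a polynomial of degree at most $m+\lambda$ in the variables $\xi_e$. It is nonzero exactly when some perfect matching has cost $\beta$ and value $\gamma$.

Draw the $\xi_e$ independently and uniformly from $[4(m+1)(m+\lambda)]$. Compute the determinant as in Theorem 3, with a sufficiently large modulus of polynomial bit length. Return the largest $\gamma$ that occurs with some $\beta\le\mathtt b$. By the Schwartz–Zippel lemma, the answer differs from OPT with probability at most $1/(4(m+1))$. Deleting items one at a time recovers a bundle with $m$ further runs, and a union bound finishes the proof. ∎

## 4 Conclusion

For unary data, the best rule stays tractable on single-peaked profiles when items have prices, however large $\lambda$ is. Measured by the number of distinct non-increasing weights, the boundary is exact: two values can be handled in polynomial time, and three make the problem NP-hard.

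The main remaining question is whether Best-UK on SP profiles has an FPTAS for binary costs that never exceeds the budget. By the proof of Theorem 5, it would suffice to find minimum-cost bipartite perfect matchings of a prescribed unary value when the costs are binary.

# Appendix

## A Deferred Proofs

### A.1 Details of Theorem 1

For a bundle $Z$, let $X(e,i)$ indicate that the first item of $C(e,i)$ is chosen. Let $Y(e,i)$ indicate that its last item is *not* chosen.

Suppose that $Z$ has exactly two items in every cell. Then all guards of type 1 are met. The intervals of types 2 and 3 contain

$$\lambda-X(e,i)+X(e+1,i)\qquad\text{and}\qquad\lambda+2-Y(e,i)+Y(e,i+1)$$

chosen items, respectively. So these guards are met exactly when

$$X(e,i)\le X(e+1,i)\qquad\text{and}\qquad Y(e,i)\le Y(e,i+1).\tag{5}$$

The bundle costs $2T(\kappa+1)+\sum_iX(M,i)$. The reward voters receive $2M+2\sum_eY(e,1)$ in total.

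**Claim.** *The target is attainable within the budget if and only if $G$ has a clique of size $\kappa$.*

*Proof.* Let $S$ be such a clique. Set $X(e,i)=\mathbb I[i\in S]$ and $Y(e,i)=\mathbb I[e\subseteq S]$. To have two chosen items in $C(e,i)$, we need $1-X(e,i)+Y(e,i)$ of its inner items. This number is two only if $e\subseteq S$ and $i\notin S$. In that case $i$ is not an endpoint of $e$, and the cell has two inner items. Choose both items of every two-item cell. The resulting bundle satisfies (5), respects the budget, and reaches the target.

Conversely, let an affordable bundle $Z$ reach the target. The reward voters receive at most $6M$, so every guard is met. In particular $|Z|=2T$.

For $0\le j\le T$, let $D_j$ be the number of chosen items in the first $j$ cells, minus $2j$. The guards of type 1 give $D_j\le D_{j+N}$. They also force all items of the first $N$ and last $N$ cells, so $D_j=0$ for $j\le N$ and for $j\ge T-N$. Hence every $D_j$ is zero, and each cell has exactly two chosen items.

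By the budget, $S=\{i:X(M,i)=1\}$ has at most $\kappa$ vertices. By the target, at least $\binom\kappa2$ edges have $Y(e,1)=1$. Let $i$ be an endpoint of such an edge $e$. By (5), $Y(e,i)=1$. The cell $C(e,i)$ has only three items, so $X(e,i)=1$, and (5) gives $i\in S$. Thus $S$ spans at least $\binom\kappa2$ edges and is a clique of size $\kappa$. ∎

### A.2 Proof of Theorem 2

We reduce from Vertex Cover on a graph $G$ with vertex set $[N]$ and bound $\kappa\le N$. We first build covering requirements with different demands, and then make the demands equal.

**The core.** Each vertex $i$ has a *pair* of core items $t_i,f_i$. Start from the ranking $t_1f_1t_2f_2\cdots t_Nf_N$. Reverse the order of the pairs by exchanging adjacent pairs, so that every two pairs are exchanged once. Perform each exchange in two steps:

$$t_if_it_jf_j\ \longrightarrow\ t_it_jf_if_j\ \longrightarrow\ t_jf_jt_if_i.$$

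Finally, swap the items within every pair to obtain $f_Nt_N\cdots f_1t_1$. In this sequence of rankings, any two items change their relative order at most once.

A *test* consists of a top segment $H$ of one of these rankings, a demand $d$, and a weight $\omega$. We create the following tests.

- For each $i\in[N]$, the top $i$ pairs of the first ranking form a test with demand $i$ and weight $\kappa+1$. So do the top $i$ pairs of the last ranking.
- For each edge $\{i,j\}$, take the middle ranking of the exchange of its two pairs. If $h$ pairs lie above them, then these $h$ pairs and $t_i,t_j$ form a test with demand $h+1$ and weight $\kappa+1$.
- For each $i\in[N]$, the top segment of the last ranking that ends at $f_i$ is a test with demand $N-i+1$ and weight 1.

The *deficit* of a set $Y$ of core items is the sum of $\omega\max(0,d-|H\cap Y|)$ over all tests.

**Claim.** *Some $Y$ with $|Y|\le N$ has deficit at most $\kappa$ if and only if $G$ has a vertex cover of size at most $\kappa$.*

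*Proof.* Such a set must satisfy all tests of weight $\kappa+1$. Given $|Y|\le N$, the tests of the first kind hold exactly when $Y$ has one item from each pair. In that case, the tests of the second kind say that $S=\{i:t_i\in Y\}$ is a vertex cover. The tests of the third kind have total deficit $|S|$. ∎

**Equal demands.** Number the tests $(H_s,d_s,\omega_s)$, $s\in[\tau]$, in the order of their rankings. Add tests $0$ and $\tau+1$ on the first and last rankings, with empty segment, demand 0, and weight $\kappa+1$. Put $\lambda=\sum_sd_s$.

For each $s$, create groups $F_s$ and $R_s$ of $d_s$ new items each, with fixed internal orders. Create a voter $s$ with the ranking

$$F_\tau\succ\dots\succ F_{s+1}\succ R_1\succ\dots\succ R_{s-1}\succ\text{core}\succ F_s\succ\dots\succ F_1\succ R_s\succ\dots\succ R_\tau,$$

where the core is ranked as in test $s$.

The $F$-items never change order among themselves, and neither do the $R$-items. Each new item passes the core once. The group $R_j$ is above $F_i$ exactly when $s>j$ and $s\ge i$. So the rankings are single-crossing in the order $0,\dots,\tau+1$.

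Voter $s$ ranks exactly $\lambda-d_s$ items above the core. Together with $H_s$, they form a top segment $B_s$ of her ranking. With $n=\tau+2$, $m=2N+2\lambda$, and $K=n\lambda m$, define

$$\mathtt{util}_s(p)=K\omega_s\,\mathbb I[p\in B_s]+|\{p':p\succ_sp'\}|.$$

These utilities are polynomially bounded and induce the strict rankings above. Use unit costs, budget $N+2\lambda$, and target $K(\lambda\sum_s\omega_s-\kappa)$.

The second terms of the utilities contribute less than $K$ to the satisfaction of any bundle. Hence $Z$ reaches the target exactly when

$$\sum_{s=0}^{\tau+1}\omega_s\max(0,\lambda-|B_s\cap Z|)\le\kappa.\tag{6}$$

The segment $B_0$ consists of the $\lambda$ $F$-items, and $B_{\tau+1}$ of the $\lambda$ $R$-items. So (6) forces all $2\lambda$ new items into $Z$, leaving room for $N$ core items. Once the new items are chosen, the left side of (6) is the deficit of the chosen core items. The claim completes the proof. ∎

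### A.3 Proof of Corollary 1

*Part 1.* If all weights are equal, the problem is ordinary Knapsack. Otherwise, let the first $\lambda$ weights be $\alpha$ and the others $\alpha'<\alpha$. The objective is

$$(\alpha-\alpha')\,\mathtt{sat}(Z)+\alpha'\sum_{p\in Z}\mathtt{util}_{\mathscr V}(p).$$

Build $\Phi$ for the utilities multiplied by $\alpha-\alpha'$, and substitute $x_p=y^{\mathtt c(p)}q^{m^3\alpha'\mathtt{util}_{\mathscr V}(p)}$.

*Part 2.* Substitute $x_p=\prod_{j\in[r]}y_j^{\mathtt c_j(p)}$, truncate each $y_j$ above degree $\mathtt b$, and inspect the exponent vectors that satisfy all the bounds.

*Part 3.* Let $D$ be the given set of voters. Build $\Phi$ for $\mathscr V\setminus D$, and substitute

$$x_p=y^{\mathtt c(p)}\prod_{v\in D}\Big(1+t_v\,q^{m^3\mathtt{util}_v(p)}\Big).$$

Truncate each new variable $t_v$ above degree $\lambda$. A surviving summand chooses a bundle $Z$ and, for each $v\in D$, a set $Z_v\subseteq Z$ of at most $\lambda$ items. Its polynomial in $q$ is

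$$h_Z(q)\,q^{m^3\sum_{v\in D}\sum_{p\in Z_v}\mathtt{util}_v(p)}.$$

Maximizing over the sets $Z_v$ gives each voter in $D$ her true satisfaction.

In all three parts, every inspected coefficient is a sum of monic polynomials in $q$. The largest degree, divided by $m^3$ and rounded down, is therefore the optimum. We compute it and recover a bundle as in Theorem 3. For part 1, take $E=m^3(\alpha_1m\bar u+1)$. For part 3, take $L=2(1+m2^d)^m+1$. The number of coefficients in a ring element gives the stated running times. ∎

## B More Related Work

Determinants are a classical tool for exact-weight problems, with randomization in general [6, 16] and without it when signs can be controlled, as in planar matching [3]. The exchange in Lemma 2 is the familiar argument for convex transport costs on a circle [7]. The sign control in Lemma 3 is akin to the link between Monge matrices and total positivity [11]. The decomposition in Lemma 4 is in the spirit of Berge's colouring results for balanced matrices [4]. Our contribution is to express the best rule in a form to which these tools apply.

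Du [9] has announced a deterministic algorithm for bipartite exact matching, which would remove the randomness from Theorem 5. None of our proofs uses it.

The metric counterpart of Best-UK is fault-tolerant knapsack median with a common requirement $\lambda$. Hajiaghayi et al. [13] solve the unit-cost problem on a line, and Deng [8] gives a constant-factor approximation with a budget. On a path or cycle with unary distances and budget, our method solves the budgeted problem exactly. Take utilities equal to the diameter minus the distance, and keep only the first term of (3), which lists the bundles with at least $\lambda$ items.
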